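# How Many Students Can $k$ Blocking Pairs Improve? A Logarithmic Law for Balanced Random Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every Pareto improvement over Deferred Acceptance (DA) creates blocking pairs. We ask how many students can be improved, with nobody harmed, when at most $k$ blocking pairs are tolerated and efficiency is not required. We answer this for markets with $n$ students, $n$ single-seat schools, and independent, uniformly random, complete preferences and priorities. With high probability, for all $1\le k\le n$ at once, the largest share of students who can be improved is $\ln k/\ln n+O(\ln\ln n/\ln n)$. Efficiency-Adjusted DA, stopped early, attains this share. For $k=n^{o(1)}$ we also find the limit distribution: the optimum is $n/\ln n$ times the maximum of $k$ independent standard exponentials. In particular, a single blocking pair can improve order $n/\ln n$ students.

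## 1. Introduction

A school district that wants to improve on student-proposing Deferred Acceptance (DA) must override some priorities. Knipe and Ortega (2025) evaluate such improvements by two counts: the students who benefit and the blocking pairs created. They show that the two goals can conflict sharply. In their main example, Efficiency-Adjusted DA (EADA, Kesten 2010) creates one blocking pair and improves two students, while a less stable matching improves all students but one.

Their example raises a quantitative question. If a district can defend at most $k$ blocking pairs, how many students can it help? We answer this in the standard random market, with $n$ students, $n$ single-seat schools, and independent, uniformly random, complete preferences and priorities. The two extremes are known. With no blocking pairs nobody can be improved, and with no limit almost everybody can (Ortega et al. 2026a).

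Between these extremes we find a logarithmic law. With high probability, the largest share of students that $k\le n$ blocking pairs can improve is $\ln k/\ln n$, up to an error that vanishes uniformly in $k$ (Theorem 1). Improving half of the students takes about $\sqrt n$ blocking pairs, and improving nine tenths takes about $n^{0.9}$. Up to the same error, stopping a one-school-at-a-time version of EADA at the right moment is optimal for every budget.

For budgets $k=n^{o(1)}$ we determine the fluctuations too. The optimum, divided by $n/\ln n$, is asymptotically the maximum of $k$ independent standard exponentials (Theorem 2). Overriding one student's priority at one school therefore helps order $n/\ln n$ students, and the proof identifies a pair that does so.

**Outline.** Section 2 reviews earlier work and Section 3 sets up the random market. Section 4 states and proves the theorems. Section 5 discusses their scope.

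## 2. Related Literature

**Instability of Improvements over DA.** Doğan and Ehlers (2021), Tang and Zhang (2021) and Kwon and Shorrer (2020) study minimal instability among efficient matchings. Knipe and Ortega (2025) add the number of beneficiaries as a second criterion and give worst-case results. Dur, Gitmez and Yılmaz (2019) and Ortega and Arribillaga (2026) restrict whose priorities may be violated. We restrict the number of violations.

**Random Markets.** The closest work is Ortega et al. (2026a), who prove that every efficient improvement over DA benefits a share $1-o(1)$ of the students with high probability. Their theorem does not bound blocking pairs. Ortega et al. (2026b) count the students whom nobody envies. Small changes are known to have large effects in this market: see Ashlagi, Kanoria and Leshno (2017) on adding one agent, and Kupfer (2018) and Ndiaye, Norin and Vetta (2020) on strategic rejections. Those papers study ranks in stable matchings. We know of no earlier estimate of the number of beneficiaries under a positive budget of blocking pairs.

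**Methods.** The coupon-collector view of DA is due to Wilson (1972) and Knuth (1976), and its Poisson embedding is standard (Holst 1986). Ortega et al. (2026a) combine this view with union bounds over sets of students and schools, as we do. We stop the implementation of EADA given by Tang and Yu (2014), which Ortega and Ziegler have applied to ranks in random markets (as reported in Ortega and Klein 2023). Conditioning on the values of matched pairs follows Knuth (1976) and Pittel (1989). Our chains of runners-up follow the vacancy chains of Blum, Roth and Rothblum (1997) and the improvement cycles of Erdil and Ergin (2008).

## 3. Model

There are $n$ students and $n$ schools with one seat each. Preferences and priorities are independent, uniformly random, complete orders. A *matching* $\mu$ is a bijection from students to schools. A pair $(i,s)$ *blocks* $\mu$ if $i$ prefers $s$ to $\mu_i$ and has higher priority at $s$ than the student assigned there. Let $B(\mu)$ be the set of blocking pairs, and $\mathcal I(\mu)$ the set of students who strictly prefer $\mu$ to the DA matching.

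**Definition 1.** The *maximum improvement with budget $k$* is
$$\mathcal I_k^*=\max\{|\mathcal I(\mu)| : \mu \text{ weakly Pareto-dominates DA and } |B(\mu)|\le k\}.$$

We write $L=\ln n$ and omit roundings that do not matter. "With high probability" (whp) means with probability tending to one, and $o_p(1)$ denotes a quantity tending to zero in probability. We use two published facts about this market:

- The expected number of stable matchings is $O(n\ln n)$ (Pittel 1989).
- Whp every student's DA school has rank $O(\ln^2 n)$ on her list (Pittel 1992).

**Stopped EADA.** Run DA and select a school that rejects nobody. One exists, namely the last school to be filled. Assign it permanently to its student, remove both, and repeat. After $j$ removals, let $\mu^j$ consist of the permanent assignments and the DA matching of the remaining market.

**Partial Executions of DA.** A *record* is a set of applications $(i,s)$ consisting of an initial segment of each student's list. An application is *beaten* if the record contains a higher-priority application to the same school. A student is *held* if she has a last application and it is unbeaten. Otherwise she is *free*.

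A *run* starts from the empty record, and at each step some free student makes her next application. A *stage* is a record reached by a run. In a stage, every school with an applicant holds one student, so there are as many free students as empty schools. Every completed run ends at the same stage $A^*$, which gives the DA matching (McVitie and Wilson 1971). Hence every stage is contained in $A^*$.

For a set $K$ of students, $A^{-K}$ is the stage reached by running DA without $K$. It has $|K|$ empty schools. In the *queue run*, free students are served first in, first out, and each rejected or displaced student joins the back of the queue. Finally, let
$$m(A)=|\{i:(i,\mathtt{DA}_i)\notin A\}|.$$
Note that $m(A)\le m(A')+|A'\setminus A|$ for any two records.

**Lemma 1.**

(a) *If $K$ contains every student in a blocking pair of $\mu$, then $|\mathcal I(\mu)|\le m(A^{-K})$.*

(b) *Let $Q$ be a stage of the queue run with $f$ free students, and let $A\not\subseteq Q$ be any stage. One of the next $f$ applications of the queue run lies in $A\setminus Q$.*

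*Proof.* (a) This is the optimality argument of Gale and Shapley (1962). In the run without $K$, suppose that $(i,\mu_i)$ is the first pair of $\mu$ to be beaten, say by student $j\notin K$. Since $j$ has not gone past $\mu_j$, she prefers $\mu_i$ to $\mu_j$. Then $(j,\mu_i)$ blocks $\mu$, a contradiction. So nobody goes past her $\mu$-school, and no student in $\mathcal I(\mu)$ applies to her DA school.

(b) Take a run leading to $A$, and consider its first application outside $Q$. The applicant is free in $Q$, and this application is her next one. The queue serves her within $f$ steps. ∎

**A Clock for DA.** Give each student an i.i.d. sequence of *draws*. A draw takes an exponential time of rate $n$, names a uniformly random school, and carries a uniform mark in $[0,1]$. She ranks schools in order of first appearance, and later appearances are *repeats*.

Let $X_{is}$ be the time at which $s$ first appears for $i$. Let $Y_{is}$ be the mark of that draw, called her *score* at $s$. A lower score means a higher priority. The $X_{is}$ are standard exponential, the $Y_{is}$ are uniform, and all are independent.

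At each step, a run reads the applicant's draws up to her next new school. Suppose applicants are chosen by a rule that depends only on what has been read. Then the draws in reading order, extended independently after the run ends, are i.i.d. Laid end to end, they form $n$ independent marked Poisson processes of rate one, one for each school.

A stage $A$ is reached at time $\tau(A)=\sum_i x_i(A)$, where $x_i(A)$ is the value $X_{is}$ of $i$'s last application, or zero if she has none. A school's first point is never a repeat. So the times $T_1>\dots>T_n$ at which schools are first filled are the order statistics of $n$ independent standard exponentials, and $T_1=\tau(A^*)$.

Call the market *regular* if:

1. $|T_1-L|\le\ln L$;
2. every student makes at most $L^3$ applications in $A^*$, and $x_i(A^*)\le 2L^3/n$;
3. at most $L^7$ schools are named by repeats read on the way to $A^*$.

None of these conditions depends on the order of the run.

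**Lemma 2.** *Whp the market is regular and*
$$m(A)=n\bigl(1-\tau(A)/T_1\bigr)+O(n/L^2),\tag{1}$$
*uniformly over all stages of the queue run and all stages $A^{-K}$ with $|K|\le n/L^6$.*

*Proof.* Condition 1 holds whp because $T_1$ is a maximum of $n$ exponentials. The first part of condition 2 is Pittel's rank bound. The second part follows because, by Chernoff's bound, whp every student has more than $L^3$ schools with $X_{is}\le2L^3/n$. The expected number of pairs $(i,s)$ such that $i$ draws $s$ twice by that time is at most $2L^6$, which gives condition 3.

Fix a rule for choosing applicants. For $a\le b$, let $N(a,b)$ count the schools whose lowest mark in $[0,b]$ arrives by time $a$. It is binomial with parameters $n$ and $(1-e^{-b})a/b$. Apply Hoeffding's inequality on a grid of mesh $1/L$, and use that $N$ increases in $a$ and decreases in $b$. Except with probability $O(L^4)e^{-2n/L^4}$,
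$$N(a,b)=na/b+O(n/L^2)\quad\text{for all } 0\le a\le b,\quad L/2\le b\le 2L.$$

At a school without repeats, the DA student has applied by stage $A$ exactly when the lowest mark in $[0,T_1]$ arrives by $\tau(A)$. In a regular market, this gives (1) along the whole run. Now take a union bound over the queue rule and, for each of the $e^{O(n/L^5)}$ sets $K$, a rule that serves $K$ last. ∎

From now on, when we reveal applications one at a time, we abandon the process if a student is about to exceed $L^3$ applications. In a regular market this never affects a process that stays inside $A^*$.

## 4. Improvements under a Budget of Blocking Pairs

Our first result covers all budgets up to $n$.

**Theorem 1.** *There is a constant $c$ such that, in the balanced uniform market, whp*
$$\left|\frac{\mathcal I_k^*}{n}-\frac{\ln k}{\ln n}\right|\le c\,\frac{\ln\ln n}{\ln n}\qquad\text{for all }1\le k\le n.$$
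*Moreover, whp for every such $k$, some stopped EADA matching $\mu^j$ is feasible for budget $k$ and satisfies the same bound with $|\mathcal I(\mu^j)|$ in place of $\mathcal I_k^*$.*

*Proof. Upper Bound.* The bound is trivial for $k>n/L^6$. For smaller $k$, fix a set $K$ of $k$ students, serve them last, and put $t=\ln(n/(24kL))$. If $\tau(A^{-K})\le t$, then at most $k$ schools have no point by time $t$. The number of such schools is binomial with mean $24kL$, so this has probability at most $e^{-3kL}=n^{-3k}$. Summing over $K$ and $k$ shows that whp
$$\tau(A^{-K})>L-\ln|K|-\ln(24L)\qquad\text{whenever }1\le |K|\le n/L^6.$$
Lemma 1(a) and (1) now give the upper bound.

*Tightness.* Let $K_j$ and $U_j$ be the students and schools removed in the first $j$ rounds of stopped EADA. Removing a matched pair leaves a stable matching of the smaller market. So $\mu^{j+1}$ weakly dominates $\mu^j$, and each $\mu^j$ weakly dominates DA.

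No remaining student desires a school when it is removed, and students only improve afterwards. Thus no student outside $K_j$ desires a school in $U_j$. It follows that $\mu^j$ agrees with $A^{-K_j}$ outside $K_j$, that $A^{-K_j}$ leaves $U_j$ empty, and that only students in $K_j$ block $\mu^j$. In a regular market, therefore,
$$|B(\mu^j)|\le jL^3,\qquad |\mathcal I(\mu^j)|\ge m(A^{-K_j})-j.\tag{2}$$

Put $t_j=\ln(nL^4/j)$, and fix sets $K$ and $U$ of size $j$. The probability that $A^{-K}$ leaves $U$ empty and has $\tau(A^{-K})>t_j$ is at most $e^{-jt_j}$. This event is independent of the preferences of $K$. The probability that every student in $K$ lists a school of $U$ among her first $L^3$ choices is at most $(jL^3/n)^j$. Hence the probability that both events hold for some $j$, $K$ and $U$ is at most
$$\sum_{j=1}^n\binom nj^2\Bigl(\frac{jL^3}{n}\Bigr)^je^{-jt_j}\le\sum_{j\ge1}(e^2/L)^j=o(1).$$
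In a regular market, $(K_j,U_j)$ satisfies the second event. So whp $\tau(A^{-K_j})\le t_j$ for every $j$.

Choose $j=\lfloor\min(k/L^3,\,n/L^6)\rfloor$. If $j=0$, then $\ln k\le3\ln L$ and DA itself satisfies the bound. Otherwise $\ln j\ge\ln k-6\ln L-1$, and (1) and (2) complete the proof. ∎

For fixed $\alpha\in(0,1)$, the fewest blocking pairs needed to improve $\alpha n$ students is therefore whp within a polylogarithmic factor of $n^\alpha$. However, the error term hides what happens at small budgets. Theorem 1 does not even show that one blocking pair helps anyone.

### 4.1 The Exact Law for Small Budgets

**Theorem 2.** *In the balanced uniform market, let $k=k(n)\ge1$ satisfy $\ln k=o(\ln n)$. Then*
$$\sup_{x\ge0}\left|\Pr\Bigl(\mathcal I_k^*\le\frac{xn}{\ln n}\Bigr)-(1-e^{-x})^k\right|\longrightarrow0.$$

Applying Theorem 2 when $\ln k\le\sqrt L$, and Theorem 1 otherwise, gives the first-order answer for every growing budget.

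**Corollary 1.** *In the balanced uniform market, if $k\to\infty$ and $k\le n$, then $\mathcal I_k^*=(1+o_p(1))\,n\ln k/\ln n$.*

The rest of this section proves Theorem 2, so $k=n^{o(1)}$ throughout. The times $T_j$ now refer to the queue run. Let $C$ be its first stage with $k$ free students, reached at time $T_{k+1}$.

By memorylessness, $T_1-T_{k+1}$ is distributed as the maximum of $k$ standard exponentials. Its mean is $o(L)$, and $T_1-L$ is bounded in probability. So (1) gives
$$\frac Ln\,m(C)=T_1-T_{k+1}+o_p(1).\tag{3}$$
The density $ke^{-x}(1-e^{-x})^{k-1}$ of this maximum is at most one. It therefore suffices to prove that
$$\mathcal I_k^*=m(C)+o_p(1)\,n/L.\tag{4}$$

Both directions use a union bound over records with few free students. A *type* $\theta$ specifies a set $F$ of at most $2n^{0.1}$ students, distinct last schools for the students outside $F$, and a last school (or none) for each student in $F$. Let $M_\theta$ be the record with these last schools. Let $E_\theta$ be the event that every student outside $F$ is held in $M_\theta$.

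On $E_\theta$, the students outside $F$ are stably matched in the submarket formed by them and their last schools. Pittel's bound on the expected number of stable matchings gives
$$\sum_\theta\Pr(E_\theta)\le\sum_{f\le2n^{0.1}}\binom nf^2(n+1)^f\,O(nL)=e^{O(n^{0.1}L)}.\tag{5}$$

### 4.2 No Choice of Blocking Pairs Does Better

We first show that all nearly finished executions of DA are almost nested. Put $d=n^{0.6}$.

**Lemma 3.** *Whp, any two stages $A,A'$ with at most $n^{0.1}$ free students each satisfy $\min(|A\setminus A'|,|A'\setminus A|)<d$.*

*Proof. Reconstructing the Stages.* Let $M=A\cap A'$. A student's last application in $M$ is also her last in $A$ or in $A'$. So a student held in both stages is held in $M$, and $M=M_\theta$ for a type whose event $E_\theta$ holds. Also, no student has applications in both $A\setminus M$ and $A'\setminus M$.

The *signature* of $A$ lists its free students and their numbers of applications. There are $e^{O(n^{0.1}L)}$ possible signatures. Starting from $M$, let free students apply, lowest index first, but stop each student in the signature at her listed number.

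This procedure produces exactly $A$. It stays inside $A$, because a free student who has made all her $A$-applications is free in $A$ and so is stopped. It cannot halt early, because the first missing application in a run leading to $A$ is always available.

*Probability of Two Long Continuations.* Fix $\theta$ and two signatures. Condition on $E_\theta$ and on the lists and scores within $M_\theta$. The remaining lists and scores are independent and uniform.

Run the first procedure from $M_\theta$ for $d$ steps. Then run the second from $M_\theta$ for $d$ steps, abandoning it if it would move a student moved by the first. Every application then uses fresh randomness. If the lemma fails in a regular market, both procedures finish their $d$ steps for the corresponding type and signatures.

If the first procedure finishes, it moves at least $d/L^3$ students. Each of them outside $F$ was beaten at her own $M_\theta$-school by one of the $d$ new applications. Except with probability at most $(4e/L)^{d/(4L^3)}$, fewer than $d/(4L^3)$ of these applications have a score below $L^{-4}$. We then have a set $Z$ of at least $d/(2L^3)$ schools whose holders in $M_\theta$ were moved by the first procedure, have scores above $L^{-4}$, and are not in the second signature.

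These holders make no application in $A'\setminus M$ and are not free in $A'$. So the second procedure must send no application with a score below $L^{-4}$ to $Z$. It finishes its $d$ steps in this way with probability at most
$$\Bigl(1-\frac{|Z|-L^3}{nL^4}\Bigr)^d\le\exp(-n^{0.2-o(1)}).$$
The lemma follows from (5) and a union bound over signatures. ∎

*Proof of the upper bound in (4).* While $k+1$ schools are empty, each application fills one of them with probability at most $(k+1)/(n-L^3)$. So whp the queue stage $Q$ that comes $(k+1)d$ steps before $C$ has exactly $k+1$ free students.

Let $K$ be any set of $k$ students. Since $A^{-K}$ has only $k$ empty schools, it is contained in no queue stage before $C$. By Lemma 1(b), each of the $d$ blocks of $k+1$ steps between $Q$ and $C$ contains an application of $A^{-K}$. Thus $|A^{-K}\setminus Q|\ge d$, and Lemma 3 gives $|Q\setminus A^{-K}|<d$. Whp, therefore,
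$$m(A^{-K})\le m(C)+(k+2)d\qquad\text{for all }K\text{ of size }k.$$
By Lemma 1(a), $\mathcal I_k^*\le m(C)+o(n/L)$ whp. ∎

### 4.3 A Matching That Attains the Bound

Let $U$ be the set of $k$ schools that are empty in $C$. For $u\in U$, let $i_u$ be its first applicant in the queue run. The idea is to move each $i_u$ to $u$ already at stage $C$, and to refill the seats they vacate with few further applications. This avoids almost all the displacements that DA would make after $C$.

Let $y_s$ be the score of the student held at $s$ in $C$, with $y_s=1$ for $s\in U$. We claim that whp $\tau(C)\ge L/2$, at most $n^{0.1}$ schools have fewer than two applicants in $C$, and
$$\sum_sy_s\ge\frac{n}{2L},\qquad\sum_sy_s^2\le\frac{3n}{L^2}.\tag{6}$$

Indeed, whp $\tau(C)$ lies between $t^-=\ln(n/(kL))$ and $t^+=L+\ln L$, both of which are $(1+o(1))L$. The expected number of schools with at most one point by time $t^-$ is $kL(1+t^-)=n^{o(1)}$. A school's lowest mark by time $t$, taken to be one if there is none, has mean $(1-e^{-t})/t$ and second moment at most $2/t^2$. Markov's and Chebyshev's inequalities give the claim, since repeats affect at most $L^7$ schools.

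Put $D=n^{0.2}$. In a record, the *chain* of student $i$ is the sequence $j_0,s_0,j_1,s_1,\dots,j_D,s_D$ defined as follows. We start with $j_0=i$. School $s_r$ is the one that holds $j_r$, and $j_{r+1}$ is the *runner-up*, or second-best applicant, at $s_r$. A pair of students $(i,i')$ is *good* if:

- both chains exist, and their $2(D+1)$ schools are distinct;
- none of these schools has rejected $i$ or $i'$;
- in each chain, $Y_{j_{r+1}s_r}\ge L^{-4}$ for at least $D/2$ indices $r<D$.

**Lemma 4.** *Whp, all but at most $n^{1.7}$ ordered pairs are good in $C$.*

*Proof. Conditioning.* Fix a type $\theta$ with $|F|=k$. Condition on $E_\theta$, on the values $x_i=x_i(M_\theta)$, and on the scores of the students outside $F$ at their last schools. In this proof, $y_s$ denotes these scores.

Given these values, $E_\theta$ is an intersection of conditions on separate pairs $(i,s)$, so the pairs remain independent. Suppose $s$ is the last school of some $h\notin F$ and of no student in $F$. A student $i\neq h$ has been rejected by $s$ with probability
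$$q_{is}=\frac{(1-e^{-x_i})(1-y_s)}{e^{-x_i}+(1-e^{-x_i})(1-y_s)},$$
and in that case her score is uniform on $(y_s,1)$.

Condition also on which of these schools have rejected somebody. Call those schools and their holders *ordinary*. The applicant lists of different ordinary schools are still independent.

We need only consider conditionings in which $\max_ix_i\le2L^3/n$, $\sum_ix_i\ge L/2$, and at most $n^{0.1}+2k$ students are not ordinary, because $C$ has these properties whp. Then $q_{is}$ is within a factor of two of $x_i(1-y_s)$. Using $1/(1-e^{-z})\le1+1/z$, an ordinary school $s$ has rejected a given student $i$ with probability at most
$$q_{is}\Bigl(1+\frac1{\sum_{j\ne h}q_{js}}\Bigr)\le3x_i\le\frac{6L^3}{n}.\tag{7}$$
Summing over $i$, its runner-up has a score below $L^{-4}$ with probability at most $6/L$.

*Sampling Pairs.* Draw $D$ ordered pairs of students independently and uniformly. After each draw, follow both chains by revealing the applicants of one school at a time. Stop and declare failure for this pair if its two students are not distinct, ordinary and previously unmet. Do the same if a revealed school has rejected a student who is not ordinary or has already been met. Here *met* means drawn or encountered on a chain. Until failure, each revealed school is ordinary and new.

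Only $O(n^{0.4})$ students are ever met or not ordinary. By (7), each pair fails with conditional probability $O(Dn^{0.4}L^3/n)=n^{-0.4+o(1)}$. The score requirement fails with probability at most $2\cdot2^D(6/L)^{D/2}$, which is smaller.

Let $\beta$ be the fraction of pairs that are not good. We have shown that $\mathbb E[\beta^D]\le n^{(-0.4+o(1))D}$ under the conditioning. By Markov's inequality, $\beta>n^{-0.3}$ has conditional probability at most $e^{-D}$. The lemma follows from (5). ∎

*Proof of the lower bound in (4). The Students Who Are Moved.* Condition on the history up to $C$, and assume (6) and the conclusion of Lemma 4. Let $N_i$ be the next $L^3$ schools on $i$'s list, and call $i$ a *candidate* if $N_i$ meets $U$. In a regular market, $u\in N_{i_u}$ for each $u\in U$.

For $p\le3$ specified distinct pairs $(i,s)$, the probability that all have $s\in N_i$ is $O((L^3/n)^p)$. Also, at most $n^{0.7}$ students belong to no good pair. Union bounds give the following estimates.

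| Event | Probability at most |
|---|---|
| Some $N_i$ contains two schools of $U$ | $n^{-1+o(1)}$ |
| Some candidate belongs to no good pair | $n^{-0.3+o(1)}$ |
| Two distinct candidates do not form a good pair | $n^{-0.3+o(1)}$ |
| $N_i$ meets the chain of $i'$, for candidates $i,i'$, possibly equal | $n^{-0.8+o(1)}$ |

Call a set of $k$ students *admissible* if their chains in $C$ exist, use $k(D+1)$ distinct schools, and meet the score requirement. By the table, whp the following holds:

(P) The set $\{i_u:u\in U\}$ is admissible. Apart from the school holding her in $C$, no school that $i_u$ prefers to $u$ lies in $U$ or on any of these $k$ chains.

*Refilling the Seats.* For any admissible set $K$, define a *modified run*. Start from $C$ and delete all applications of $K$. On each chain, cut $j_r$'s applications back to $s_{r-1}$, for $1\le r\le D$. She is now held there, since she was its runner-up. Seat a dummy at $s_D$. The dummy rejects scores above $y_{s_D}$, and leaves for good when a score of at most $y_{s_D}$ arrives.

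Every school outside $U$ now has a holder who is better than its other applicants. Continue DA without $K$, and stop if anyone applies to $U$. Until then, there are as many free students outside $K$ as dummies. Call an application *old* if it lies in $C$ and *new* otherwise, and give precedence to students whose next application is old.

We claim that once a new application beats some $j_{r+1}$ at $s_r$, that chain's dummy is gone before any further new application is made. Student $j_{r+1}$ was rejected in $C$ by every school strictly between $s_r$ and $s_{r+1}$ on her list. At the start of the modified run, each of those schools holds someone better than her: its holder in $C$, a dummy, or a runner-up other than herself. Holders only improve, so she reaches $s_{r+1}$ by old applications. There she beats $j_{r+2}$, or removes the dummy if $r+1=D$ and it is still present. The claim follows by induction along the chain.

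For fixed $K$, new applications use fresh randomness. By the score requirement, each one beats a runner-up on a given chain with probability at least $(D/2-L^3)/(nL^4)$. Put $\Delta=n^{0.9}$. The modified run makes more than $\Delta$ new applications with probability at most $k\exp(-n^{0.1-o(1)})$. There are at most $n^k=\exp(n^{o(1)})$ admissible sets. So whp every modified run makes at most $\Delta$ new applications, including the one for $K=\{i_u:u\in U\}$.

Let $C'$ consist of $C$ and the new applications of that run. Taken in order, these applications continue a genuine run from $C$. Indeed, each applicant has made all her old applications, and a rejection by a dummy is justified by $j_D$'s application in $C$. So $C'$ is a stage.

By Lemma 1(b), the queue run contains $C'$ within $k\Delta$ steps after $C$. Those steps reach $U$ with probability at most $k^2\Delta/(n-L^3)=o(1)$. Hence whp the modified run never reaches $U$, and it ends with no dummies and everybody outside $K$ held.

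Let $\mu$ assign these students to the schools holding them, and each $i_u$ to $u$. Every pair of $\mu$ lies in $A^*$, so $\mu$ weakly dominates DA. Every student outside $K$ who is counted by $m(C')$ is improved. Thus
$$|\mathcal I(\mu)|\ge m(C)-\Delta-k.\tag{8}$$

*Counting Blocking Pairs.* No student outside $K$ blocks $\mu$, since every school she prefers holds a better student. At schools off the chains and outside $U$, the holder's score under $\mu$ is at most $y_s$.

Call an application of the queue run after $C$ *strong* if its score is below $y_s$, where $s$ is the school applied to. Let $w_u$ be the number of strong applications that $i_u$ makes before applying to $u$. By (P), she can block only with those schools and with the school holding her in $C$. Therefore
$$|B(\mu)|\le k+\sum_{u\in U}w_u.\tag{9}$$

We show that $\mathbb E[w_u]=o(1)$ uniformly in $u$, setting $w_u=0$ if the run is abandoned. Given the past, the applicant, and the fact that her application is strong, it goes to an untried school $s$ with probability proportional to $y_s$. By (6), this probability is at most $\pi_s=3Ly_s/n$, and $\sum_s\pi_s^2\le27/n$. For a school that is still empty it is at least $L/(2n)$, since Cauchy–Schwarz gives $\sum_sy_s\le2n/L$.

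Consider the first $b=n/L^{0.9}$ strong applications. Given its past, any one of them shares its school with an earlier one with probability at most $\sqrt{27b/n}$, by Cauchy–Schwarz. It shares its school with a later one with probability at most $b\sum_s\pi_s^2\le27b/n$. Let $q=O(L^{-0.45})$ be the sum of these bounds.

Let $V_g$ count those among the first $b$ whose applicant has made exactly $g$ strong applications before. A student applies again only after being beaten, and only a strong application can beat a strong one. Hence $\mathbb E[V_{g+1}]\le q\,\mathbb E[V_g]$, and so $\mathbb E[V_g]\le bq^g$. Splitting according to whether $u$ is reached within the first $b$ strong applications,
$$\mathbb E[w_u]\le\pi_u\sum_{g\ge1}g\,bq^g+L^3e^{-bL/(2n)}=O(L^{-0.35}).$$
By Markov's inequality, for every fixed $\varepsilon\in(0,1)$, whp $\sum_uw_u\le\varepsilon k$.

*Meeting the Budget.* Apply the construction with $k'=k-\lfloor\varepsilon k\rfloor$ in place of $k$. Since $\sum_uw_u$ is an integer, (9) gives $|B(\mu)|\le k'+\lfloor\varepsilon k\rfloor=k$ whp. By (3) and (8),
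$$\frac Ln\,\mathcal I_k^*\ge T_1-T_{k'+1}-o_p(1).$$
The nonnegative difference $T_{k'+1}-T_{k+1}$ has mean $\sum_{j=k'+1}^k1/j\le\varepsilon/(1-\varepsilon)$. Letting $\varepsilon\to0$ proves (4), and with it Theorem 2. ∎

The proofs have two further consequences.

First, the best use of a single blocking pair is explicit. Let $i$ be the student who makes the last application of the queue run, and let $s$ be the school that most recently held her before it. Delete $s$ from her list and rerun DA. When $k=1$, whp $w_u=0$, so the matching $\mu$ above is stable in this edited market. The new DA matching therefore weakly dominates $\mu$, and its only possible blocking pair in the original market is $(i,s)$. It improves $\mathcal I_1^*-o_p(1)\,n/\ln n$ students.

Second, both upper bounds use only Lemma 1(a) to express the budget. So both theorems remain true if $k$ limits the number of students with justified envy, however many schools each of them blocks with.

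## 5. Conclusion

In the balanced uniform market, the returns to instability diminish sharply. The first blocking pair can improve order $n/\ln n$ students, while improving a fixed share $\alpha\in(0,1)$ takes $n^{\alpha+o(1)}$ blocking pairs. Although EADA can fall far short of the maximum improvement in particular problems, its stopped version comes within $o(n)$ students of the optimum at every budget up to $n$, with high probability.

These results are asymptotic, and the error in Theorem 1 vanishes slowly. The proofs rely on unit capacities, independent uniform lists and equal numbers of students and seats. Since even one extra student changes DA drastically (Ashlagi, Kanoria and Leshno 2017), the trade-off may take a different form when seats are scarce. We leave that case open.

## References

Ashlagi, I., Y. Kanoria, and J. Leshno (2017), "Unbalanced random matching markets: The stark effect of competition." *Journal of Political Economy*, 125, 69–98.

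Blum, Y., A. Roth, and U. Rothblum (1997), "Vacancy chains and equilibration in senior-level labor markets." *Journal of Economic Theory*, 76, 362–411.

Doğan, B. and L. Ehlers (2021), "Minimally unstable Pareto improvements over deferred acceptance." *Theoretical Economics*, 16, 1249–1279.

Dur, U., A. Gitmez, and Ö. Yılmaz (2019), "School choice under partial fairness." *Theoretical Economics*, 14, 1309–1346.

Erdil, A. and H. Ergin (2008), "What's the matter with tie-breaking? Improving efficiency in school choice." *American Economic Review*, 98, 669–689.

Gale, D. and L. Shapley (1962), "College admissions and the stability of marriage." *American Mathematical Monthly*, 69, 9–15.

Holst, L. (1986), "On birthday, collectors', occupancy and other classical urn problems." *International Statistical Review*, 54, 15–27.

Kesten, O. (2010), "School choice with consent." *Quarterly Journal of Economics*, 125, 1297–1348.

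Knipe, T. and J. Ortega (2025), "The trade-off between minimal instability and larger improvements over deferred acceptance." arXiv:2504.12871.

Knuth, D. (1976), *Mariages stables et leurs relations avec d'autres problèmes combinatoires*. Presses de l'Université de Montréal.

Kupfer, R. (2018), "The influence of one strategic agent on the core of stable matchings." arXiv:1806.04034.

Kwon, H. and R. Shorrer (2020), "Justified-envy-minimal efficient mechanisms for priority-based matching." SSRN 3495266.

McVitie, D. and L. Wilson (1971), "The stable marriage problem." *Communications of the ACM*, 14, 486–490.

Ndiaye, N., S. Norin, and A. Vetta (2020), "Descending the stable matching lattice: How many strategic agents are required to turn pessimality to optimality?" arXiv:2007.15748.

Ortega, J. and R. P. Arribillaga (2026), "Justifiable priority violations." arXiv:2604.06396.

Ortega, J. and T. Klein (2023), "The cost of strategy-proofness in school choice." *Games and Economic Behavior*, 141, 515–528.

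Ortega, J., G. Ziegler, R. P. Arribillaga, and G. Zhao (2026a), "The large and likely inefficiency of stable matching mechanisms." arXiv:2407.19831.

Ortega, J., G. Ziegler, R. P. Arribillaga, and G. Zhao (2026b), "The distribution of envy in matching markets." arXiv:2603.23385.

Pittel, B. (1989), "The average number of stable matchings." *SIAM Journal on Discrete Mathematics*, 2, 530–549.

Pittel, B. (1992), "On likely solutions of a stable marriage problem." *Annals of Applied Probability*, 2, 358–401.

Tang, Q. and J. Yu (2014), "A new perspective on Kesten's school choice with consent idea." *Journal of Economic Theory*, 154, 543–561.

Tang, Q. and Y. Zhang (2021), "Weak stability and Pareto efficiency in school choice." *Economic Theory*, 71, 533–552.

Wilson, L. (1972), "An analysis of the stable marriage assignment algorithm." *BIT*, 12, 569–575.
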